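\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,enumerate}
\DeclareMathOperator{\e}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf Output Corridor Impulsive Control of Higher-order Positive Systems: Conditions for Global Finite-time and Super-exponential Convergence under Discontinuous Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable, positive, minimal linear plant of arbitrary order is to be kept in an output corridor by impulses whose weights and intervals depend on the last output sample alone. The target regime is a 1-cycle that spans the corridor and lies strictly within the actuation limits. For all but countably many ratios of the corridor bounds, piecewise affine modulation functions are constructed under which this 1-cycle is stable and attracts every solution super-exponentially. If the plant has relative degree one, every solution reaches the 1-cycle in finite time. Otherwise, piecewise affine modulation can achieve this only from a null set of initial states. The constructed functions are discontinuous and non-monotone, and their pieces accumulate at one point. Some loss of regularity is unavoidable: in a cascade of three or more compartments with distinct rates, no differentiable design has all its multipliers at zero. The proof combines a deadbeat theorem for time-invariant static output feedback in generic discrete-time single-input single-output systems with a theorem that extends robust local designs to global ones.
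\end{abstract}

\section{INTRODUCTION}
In discrete dosing, an effect is measured, a dose is given, and the time of the next dose is set. Pulse-modulated feedback~\cite{GC98} describes this procedure by two functions of the measurement, one for the dose and one for the interval. The controller stores no past measurements and solves no optimization problem, unlike impulsive model predictive control~\cite{SPSB15}. Its usual task is to sustain a periodic regime with one impulse per period, a 1-cycle, whose output fills a prescribed corridor.

This feedback structure is that of the Impulsive Goodwin's Oscillator (IGO)~\cite{CMS09,PRM24}, whose dynamics can be chaotic even with one compartment~\cite{ZCM12}. For a cascade of three compartments, corridor control was introduced in~\cite{MPZ24}. Existence of a corridor-spanning 1-cycle was proved in~\cite{MP26a}, and local stability and convergence rates were studied in~\cite{MPZ25}. Constant modulation functions always give global attractivity, but only at the open-loop rate. The difficulty is to be global and fast at once.

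Medvedev and Proskurnikov~\cite{MP26b} achieved both for a first-order plant. They obtained global attractivity, local super-exponential convergence and, for suitable initial states and first firing time, convergence in finite time. They also noted that only local stability is available for higher orders. In their setting the measurement is the whole state. For a plant of order $m$, the controller sees one of $m$ coordinates, and it has two slopes with which to place $m$ multipliers.

Related limitations of static output feedback are usually overcome by adding structure to the controller. Time-varying gains can assign poles~\cite{AW92} and nullify the state~\cite{AW05}. Delayed measurements give prescribed-time stabilization~\cite{ZF26}, and hybrid logic unites local and global output controllers~\cite{PT11}. None of these devices is available in the IGO structure.

\paragraph*{Contributions} We show that the convergence properties of the first-order design can nevertheless be obtained for stable, positive, minimal plants of any order, if the modulation functions may have jumps. The main result, Theorem~\ref{th:main}, concerns a 1-cycle that lies strictly within the actuation limits and whose period avoids an explicit discrete set. Within the class of piecewise affine, sector-bounded modulation functions:
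\begin{itemize}
\item global finite-time convergence is achievable if and only if the output jumps at an impulse;
\item global attractivity with local quadratic convergence is achievable if and only if the output of the 1-cycle jumps at an impulse or has non-zero slope just after it.
\end{itemize}
The second condition holds for every corridor in the third-order IGO with distinct rates, although no differentiable design gives quadratic convergence there.

Two intermediate results are of separate interest. Theorem~\ref{th:deadbeat} characterizes, under three generic conditions, the invertible discrete-time single-input single-output systems that are made deadbeat by a \emph{time-invariant} static output feedback. The closest earlier result known to us is the time-varying one of Artstein and Weiss~\cite{AW05}. We store the clock of such a feedback in the plant itself. Signalling through a plant goes back to Witsenhausen~\cite{W68}, and our changes of scale resemble the zooming of~\cite{BL00}, where the scale is a controller state. Theorem~\ref{th:global} shows that every robustly stabilizing local design becomes globally attractive after a discontinuous modification away from the operating point. This covers the designs of~\cite{MPZ24,MPZ25}.

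\section{PROBLEM FORMULATION}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t),\quad y(t)=Cx(t)\in\mathbb R,\quad x(t)\in\mathbb R^m,
\end{equation}
under the pulse-modulated feedback
\begin{equation}\label{eq:fb}
\begin{gathered}
x(t_n^+)=x_n+\lambda_nB,\qquad t_{n+1}=t_n+T_n,\\
\lambda_n=F(y_n),\qquad T_n=\Phi(y_n),
\end{gathered}
\end{equation}
where $x_n\triangleq x(t_n^-)$ and $y_n\triangleq Cx_n$. Throughout, $A$ is Hurwitz and Metzler, $B$ and $C$ are non-negative, and $(A,B,C)$ is controllable and observable. The modulation functions obey given actuation limits
\begin{equation}\label{eq:bounds}
0<F_1\le F(\cdot)\le F_2,\qquad 0<\Phi_1\le\Phi(\cdot)\le\Phi_2 .
\end{equation}
Neither continuity nor monotonicity is required. Solutions are still unique and defined for all $t\ge t_0$, because $F,\Phi$ are evaluated only at the firing times. A Wiener plant with a known, strictly monotone output nonlinearity is covered by composing $F,\Phi$ with its inverse.

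\paragraph*{\bf Output corridor impulsive control problem} Given
\begin{equation}\label{eq:corr}
[y^*_{\min},y^*_{\max}],\qquad 0<y^*_{\min}<y^*_{\max},
\end{equation}
find $F,\Phi$ under which a 1-cycle spanning~\eqref{eq:corr} is stable and attracts all solutions in finite time or, failing that, super-exponentially.

Below, $|\cdot|$ is the Euclidean norm and vector inequalities are entrywise. The letter $M$ denotes constants that may change between occurrences, and $\mathcal L(x)\triangleq1+\ln(1+|x|)$.

\section{Background results}
\subsection*{The impulse response}
Let $g(t)\triangleq C\e^{At}B$ for $t\in\mathbb R$.
\begin{proposition}\label{pr:g}
For $t>0$, all entries of $\e^{At}B$ are positive, and $g(t)>0$. Also, $\dot g(t)<0$ for all large $t$.
\end{proposition}
\begin{proof}
Choose $a$ with $A+aI\ge0$. Each entry of $\e^{(A+aI)t}B$ is a power series with non-negative coefficients, and it is non-zero by controllability. This gives the first statement. By the Perron--Frobenius theorem, $A$ has a real eigenvalue $\mu_0<0$, and all other eigenvalues have smaller real parts. By minimality, $\mu_0$ is a pole of the plant. Hence $g(t)\sim Mt^p\e^{\mu_0t}$ and $\dot g(t)/g(t)\to\mu_0$ as $t\to\infty$.
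\end{proof}

\subsection*{The return map and 1-cycles}
The sampled state satisfies
\begin{equation}\label{eq:rec}
x_{n+1}=\e^{AT_n}(x_n+\lambda_nB).
\end{equation}
In closed loop, $x_{n+1}=Q(x_n)$ with the \textbf{return map} $Q(x)\triangleq\e^{A\Phi(Cx)}(x+F(Cx)B)$. The \textbf{1-cycle} with parameters $(T,\lambda)$ is the solution with $T_n\equiv T$, $\lambda_n\equiv\lambda$ and $x_n\equiv x_*$, where
\[
P\triangleq\e^{AT},\quad x_*=\lambda(I-P)^{-1}PB,\quad y_*\triangleq Cx_* .
\]
At an impulse, its output jumps by $\lambda CB$ and then has the slope
\[
\sigma\triangleq CA(x_*+\lambda B)=CP^{-1}Ax_* .
\]
We always assume that
\begin{equation}\label{eq:int}
F_1<\lambda<F_2,\qquad \Phi_1<T<\Phi_2 .
\end{equation}
With $e_n\triangleq x_n-x_*$, Taylor's formula gives
\begin{multline}\label{eq:taylor}
e_{n+1}=Pe_n+PB(\lambda_n-\lambda)+Ax_*(T_n-T)\\
+O\big(|e_n|^2+|\lambda_n-\lambda|^2+|T_n-T|^2\big),
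\end{multline}
and the remainder is zero if $T_n=T$.

A pair $(F,\Phi)$ is \textbf{admissible} if it satisfies~\eqref{eq:bounds} and, for some $K$, the sector condition
\begin{equation}\label{eq:sector}
|F(y)-\lambda|+|\Phi(y)-T|\le K|y-y_*| .
\end{equation}
All locally Lipschitz designs within~\eqref{eq:bounds} that sustain the 1-cycle are admissible. A function is \textbf{piecewise affine} if $\mathbb R\setminus\{y_*\}$ splits into intervals, possibly single points, on which it is affine, and each compact subset of $\mathbb R\setminus\{y_*\}$ meets finitely many of them.

The 1-cycle is \textbf{superstable} if, for some $N$ and $M$,
\begin{equation}\label{eq:super}
|Q^N(x)-x_*|\le M|x-x_*|^2\quad\text{for all $x$ near $x_*$}.
\end{equation}
Together with~\eqref{eq:sector}, this implies Lyapunov stability of $x_*$. For $N=1$, it is the quadratic convergence obtained in~\cite{MP26b}.

Finally, the period $T$ is \textbf{regular} if $g(-T)\ne0$ and $\e^{\mu T}\ne\e^{\mu'T}$ for all distinct eigenvalues $\mu,\mu'$ of $A$. The second condition makes $A$ a polynomial in $P$, so that $(P,PB,C)$ is controllable and observable.

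\subsection*{The corridor-spanning 1-cycle}
A 1-cycle \textbf{spans} corridor~\eqref{eq:corr} if the infimum and supremum of its output are $y^*_{\min}$ and $y^*_{\max}$. The existence argument below is the one used in~\cite{MP26a} for $m=3$.
\begin{proposition}\label{pr:span}
Every corridor is spanned by a 1-cycle with some $T,\lambda>0$. For all but countably many ratios $y^*_{\max}/y^*_{\min}$, each such 1-cycle has a regular period and $\sigma\ne0$.
\end{proposition}
\begin{proof}
At time $t\in(0,T)$ after an impulse, the output is $\lambda\sum_{k\ge0}g(t+kT)$. The ratio of its supremum to its infimum is a continuous function of $T$ alone. As $T\to0$, the ratio tends to $1$, since $T\sum_kg(t+kT)\to\int_0^\infty g$ uniformly in $t$. As $T\to\infty$, it tends to infinity, since the sum at $t=T$ tends to zero while the sum at $t=1$ exceeds $g(1)$. Thus $T$ can be matched to the ratio, and $\lambda$ to the scale.

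The irregular periods form a countable set, as $g$ is analytic. The function $\sigma/\lambda=\sum_{k\ge0}\dot g(kT)$ is analytic in $T>0$. It tends to $\dot g(0)$ as $T\to\infty$, and it is negative for large $T$ if $\dot g(0)=0$. So it has at most countably many zeros.
\end{proof}

\section{Deadbeat Static Output Feedback}\label{sec:deadbeat}
In this section, $(P,b,c)$ is any controllable and observable triple with invertible $P$. Stability is not assumed. Consider
\begin{equation}\label{eq:lin}
z_{n+1}=Pz_n+bu_n+w_n,\qquad y_n=cz_n,
\end{equation}
with scalar $u_n,y_n$ and a disturbance $w_n\in\mathbb R^m$. Let $G(\zeta)\triangleq c(\zeta I-P)^{-1}b$. Piecewise affine functions are understood with $y_*=0$.

\begin{theorem}\label{th:deadbeat}
Let $cb\ne0$, $G'(0)\ne0$ and $G(1)\ne0$, where $G(1)=\infty$ is allowed. The following are equivalent:
\begin{enumerate}[(i)]
\item $G(0)\ne0$ and $G(0)\ne G(1)$;
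\item some feedback $u_n=k(y_n)$ with $k(0)=0$ brings every undisturbed trajectory to zero in finite time;
\item there are constants $K,N,\Gamma$ and a piecewise affine $k$ with $|k(y)|\le K|y|$ such that, under $u_n=k(y_n)$,
\begin{equation}\label{eq:db}
|z_N|\le\Gamma\max_{0\le n<N}|w_n|
\end{equation}
for all initial states and all disturbances.
\end{enumerate}
\end{theorem}

Clearly, (iii) implies (ii). Under (ii), some $z\ne0$ is mapped to zero. Then $z=-P^{-1}bu$ with $u=k(cz)\ne0$ and $cz=G(0)u$. As $k(0)=0$, we get $G(0)\ne0$. If $G(1)=G(0)$, the state $(I-P)^{-1}bu\ne0$ has the same output as $z$ and is a closed-loop equilibrium, which contradicts (ii).

It remains to derive (iii) from (i). For $m=1$ a linear $k$ suffices, so let $m\ge2$ and assume (i) for the rest of the section. Write
\[
G(\zeta)=\frac{\sum_{j=0}^m\beta_j\zeta^{m-j}}{\sum_{j=0}^m\alpha_j\zeta^{m-j}},\qquad \alpha_0=1,\quad\beta_0=0 .
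\]
Put $\bar\alpha=\sum\alpha_j$, $\bar\beta=\sum\beta_j$ and $\gamma=cP^{-1}b=-\beta_m/\alpha_m$. The assumptions say that the numbers
\begin{equation}\label{eq:nz}
\beta_1,\quad\beta_m,\quad\bar\beta,\quad\beta_{m-1}+\gamma\alpha_{m-1},\quad\bar\alpha\beta_m-\bar\beta\alpha_m
\end{equation}
are non-zero.

We use two standard descriptions of undisturbed trajectories. First, a sequence of at least $m$ pairs $(y_n,u_n)$ comes from such a trajectory exactly when
\begin{equation}\label{eq:arx}
\textstyle\sum_{j=0}^m(\alpha_jy_{n-j}-\beta_ju_{n-j})=0
\end{equation}
wherever the left side is defined. The state $z_n$ is then a fixed linear function of the pairs at times $n,\dots,n+m-1$. Second, in controller form, $z_n=(\xi_{n-m},\dots,\xi_{n-1})$ and
\begin{equation}\label{eq:flat}
\textstyle u_n=\sum_j\alpha_j\xi_{n-j},\qquad y_n=\sum_j\beta_j\xi_{n-j},
\end{equation}
where the sequence $\xi$ is arbitrary.

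\subsection*{Nullifying gains}
The following is a special case of the result of~\cite{AW05}. A short proof is included.
\begin{lemma}\label{le:gains}
There are scalars $K_1,\dots,K_p$ such that $(P+K_pbc)\cdots(P+K_1bc)=0$.
\end{lemma}
\begin{proof}
It suffices to annihilate one non-zero vector, since the images of the basis vectors can then be treated in turn. After several zero gains, we may assume $y_0\ne0$ by observability. In~\eqref{eq:flat}, leave $\xi_0,\dots,\xi_{m-2}$ free and put $\xi_{m-1}=\dots=\xi_{2m-2}=0$, so that $z_{2m-1}=0$. For $1\le n<m$, the output $y_n$ contains the free term $\beta_1\xi_{n-1}$. For $m\le n\le2m-2$, it contains the free term $\beta_m\xi_{n-m}$. A generic choice makes all these outputs non-zero, and the gains $u_n/y_n$ are as required.
\end{proof}

\subsection*{A clock stored in the plant}
Consider an undisturbed trajectory $r_0=0$, $r_1,\dots,r_L$, $r_{L+1}=0$ with outputs $\theta_i$ and inputs $v_i$. Denote
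\[
\mathcal R=\{r_0,\dots,r_L\},\qquad \omega_i=cP^{-1}r_{i+1}=\theta_i+\gamma v_i .
\]
Thus $\theta_0=\omega_L=0$. For $0\le i\le L$, call $(\theta_i,v_i)$ the \textbf{symbol} $i$, and call $(0,0)$ the \textbf{blank}. An undisturbed trajectory is \textbf{coded} if each of its pairs $(y_n,u_n)$ is a symbol or the blank.

\begin{lemma}\label{le:clock}
For every large $L$, the trajectory $r_i$ can be chosen so that:
\begin{enumerate}[(a)]
\item $\theta_0,\dots,\theta_L$ are distinct, and so are $\omega_0,\dots,\omega_L$;
\item a coded trajectory with one state in $\mathcal R$ has all its states in $\mathcal R$, and its pairs form a segment of a concatenation of blanks and complete words $0,1,\dots,L$;
\item for some $N_0$, every coded trajectory with at least $N_0$ steps has a state in $\mathcal R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an integer $W$ with
\begin{equation}\label{eq:W}
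\textstyle|\bar\beta|\,(W/m-2)>m\sum_j|\beta_j| .
\end{equation}
Let $D=W+2m+1$ and $L\ge(D+2)m$. Generate $r_i$ by~\eqref{eq:flat}, with $\xi_0,\dots,\xi_{L-m}$ free and all other $\xi_l$ zero. Then $\theta_i,v_i,\omega_i$ are linear forms in the free variables.

The form $\theta_i$ involves only $\xi_{i-m},\dots,\xi_{i-1}$. It contains $\xi_{i-1}$ if $1\le i\le L-m+1$, and it contains $\xi_{i-m}$ if $m\le i\le L$. Since $L\ge3m$, the forms $\theta_1,\dots,\theta_L$ are non-zero and distinct. By~\eqref{eq:nz}, the same description applies to $\omega_{i-1}$. Substituting symbols or blanks in the left side of~\eqref{eq:arx} gives finitely many further forms. Choose the free variables outside finitely many hyperplanes, so that (a) holds and each of these further forms vanishes only if it vanishes identically.

To prove (b), note that the output at the state $r_i$, $i\ge1$, forces the symbol $i$. At the state $0$, it forces the symbol $0$ or the blank. Hence the next state is in $\mathcal R$. Backwards in time, use $cP^{-1}z_{n+1}=y_n+\gamma u_n$. If $z_{n+1}=r_i$ with $1\le i\le L$, the preceding pair is the symbol $i-1$. If $z_{n+1}=0$, it is the symbol $L$ or the blank. As $P$ is invertible, $z_n\in\mathcal R$.

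The states of coded trajectories with at least $m$ steps form a finite set, so a long coded trajectory repeats a state. For (c), it therefore suffices to show that every periodic coded trajectory meets $\mathcal R$. This is clear if all its pairs are blank, so suppose otherwise. Its pairs satisfy~\eqref{eq:arx} identically in $\xi$.

\emph{Step 1: a low symbol occurs.} Let symbol $i$ occur $\nu_i$ times per period. Sum~\eqref{eq:arx} over a period and take the coefficient of $\xi_l$:
\[
\textstyle\sum_{j=0}^m(\bar\alpha\beta_j-\bar\beta\alpha_j)\nu_{l+j}=0,\qquad 0\le l\le L-m .
\]
By~\eqref{eq:nz}, $\nu_0=\dots=\nu_{m-1}=0$ would force all $\nu_i$ to vanish. So a symbol less than $m$ occurs, say at time $0$.

\emph{Step 2: high symbols are removed.} Consider the $D$ times $-m,\dots,W+m$. For some $J\in\{m,2m,\dots,(D+1)m\}$, none of the symbols $J+1,\dots,J+m$ occurs at these times. Put $\xi_l=0$ for $l>J$. The symbols above $J+m$ become blanks, and those up to $J$ are unchanged. The resulting word satisfies~\eqref{eq:arx} identically for $0\le n\le W+m$. For each of its symbols $i$, the last variable in $v_i$ is $\xi_i$, with coefficient $1$. If $i\ge1$, the last variable in $\theta_i$ is $\xi_{i-1}$.

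\emph{Step 3: a record occurs.} Let $i_*$ be the largest symbol of this word at times $-m,\dots,0$. Suppose that no larger one occurs at times $1,\dots,W$. Let $\chi_n$ be the indicator of $i_*$ at time $n$. The coefficient of $\xi_{i_*}$ in~\eqref{eq:arx} gives
\begin{equation}\label{eq:chi}
\textstyle\sum_{j=1}^m\beta_j\chi_{n-j}=0,\qquad 0\le n\le W .
\end{equation}
Since $\beta_m\ne0$, each occurrence of $i_*$ up to time $W-m$ is followed by another within $m-1$ steps. Hence $X\triangleq\sum_{n=0}^{W-m}\chi_n\ge W/m-2$. On the other hand, summing~\eqref{eq:chi} over $n$ yields $|\bar\beta|X\le m\sum_j|\beta_j|$. This contradicts~\eqref{eq:W}. So at some time $n\in[1,W]$, a symbol $i$ exceeds all symbols at the preceding $m$ times.

\emph{Step 4: a record propagates.} By~\eqref{eq:arx}, the last variable in $y_{n+1}$ is $\xi_i$, with coefficient $\beta_1\ne0$. The next symbol is thus $i+1$, which is again a record. Consequently, $i,\dots,i+m-1$ occur in succession. They also do so in the original word, whence $z_n=r_i$.
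\end{proof}

\subsection*{The feedback and its convergence}
Fix $L>p$ and a trajectory from Lemma~\ref{le:clock}. Complete the gains of Lemma~\ref{le:gains} by $K_0=0$, $K_i=0$ for $p<i<L$, and $K_L=-1/\gamma$.

We choose $\delta>0$ small and then $\rho$ so that $\rho\delta$ is large. The constants in $O(\cdot)$ below do not depend on $\delta$ or $\rho$. For each \emph{scale} $s\in\{\rho^j:j\in\mathbb Z\}$, introduce the windows
\[
\mathcal W(s,i)=\{y:|y-s\theta_i|\le\delta s\},\qquad 0\le i\le L .
\]
The windows of one scale are disjoint, and all windows of smaller scales lie in $\mathcal W(s,0)$. The \emph{label} of $y\ne0$ is the pair $(s,i)$ with the least $s$ such that $y\in\mathcal W(s,i)$. In particular, for $i\ge1$ every point of $\mathcal W(s,i)$ has the label $(s,i)$. Define
\begin{equation}\label{eq:k}
k(y)=sv_i+K_i(y-s\theta_i),\qquad k(0)=0 .
\end{equation}
This function is piecewise affine. A point of scale $s$ lies outside $\mathcal W(s/\rho,0)$, so $s<\rho|y|/\delta$ and $|k(y)|\le K|y|$.

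Informally, an output that is not a clock reading starts the clock afresh at a larger scale. We show that a trajectory can be misread only for a bounded time.

\begin{proof}
We prove~\eqref{eq:db} for feedback~\eqref{eq:k}, which completes the proof of Theorem~\ref{th:deadbeat}. Put
\[
N_1=N_0+2L+m+1,\qquad N=2N_1+m+L+1,
\]
and $\bar w=\max_{n<N}|w_n|$. Since $|k(y)|\le K|y|$, it suffices to find $n\le N$ with $|z_n|\le\Gamma_0\bar w$, where $\Gamma_0$ is a large constant chosen after $\rho$. Suppose that no such $n$ exists.

Call a succession of labels $(s,0),\dots,(s,L)$ a \emph{run}. If a run starts at time $n$, then $d_i=z_{n+i}-sr_i$ obeys
\begin{equation}\label{eq:d}
d_{i+1}=(P+K_ibc)d_i+w_{n+i} .
\end{equation}
By Lemma~\ref{le:gains}, $z_{n+L+1}=O(\bar w)$. Thus no run occurs within the times $0,\dots,N-1$.

Let $s_n$ be the scale of $y_n$, with $s_n=0$ if $y_n=0$, and let $S_n=\max(s_n,\dots,s_{n+m-1})$. By observability, $z_n$ and $z_{n+m}$ are $O(S_n+\bar w)$ for $n\le N-m$. As $|z_n|>\Gamma_0\bar w$, a large $\Gamma_0$ gives $S_n>\rho\bar w$.

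\emph{Step 1: $S_{n+1}\le S_n$ for $n\le2N_1$.} Otherwise $s\triangleq s_{n+m}\ge\rho S_n$, so $z_{n+m}$ and $\bar w$ are $O(s/\rho)$. Since $\rho\delta$ is large, the label at time $n+m$ is $(s,0)$. By induction, \eqref{eq:d} gives $z_{n+m+i}-sr_i=O(s/\rho)$, and so the label at time $n+m+i$ is $(s,i)$. This is a run, a contradiction.

\emph{Step 2: rounding.} Let $S_{n'}=\dots=S_{n''}=s$ with $n''\le2N_1$, and call $[n',n'']$ a plateau. The scales at times $n',\dots,n''+m$ are at most $s$. Replace $(y_n,u_n)/s$ by the symbol $i$ if the label is $(s,i)$, and by the blank otherwise. Each pair changes by $O(\delta)$, and $\bar w/s<\delta$. For the rounded pairs, the left side of~\eqref{eq:arx} is therefore $O(\delta)$. It has finitely many possible values, so it is zero when $\delta$ is small. We obtain a coded trajectory $\hat z$ with
\begin{equation}\label{eq:round}
z_{n'}/s-\hat z_{n'}=O(\delta).
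\end{equation}
A complete word $0,\dots,L$ in $\hat z$ would be a run.

\emph{Step 3: plateaus are short.} Suppose that $n''-n'\ge N_1$. By Lemma~\ref{le:clock}, $\hat z$ lies in $\mathcal R$ and visits $0$ within $L$ steps. No block of $m$ blanks starts in the plateau. So the symbol $0$ appears within $m$ further steps and begins a complete word, which is impossible. Hence the first two maximal plateaus, $[0,n_1]$ and $[n_1+1,n_2]$, end before time $2N_1$. Each is followed by a strict decrease of $S_n$.

\emph{Step 4: two decreases force a run.} If $S_n$ decreases after a plateau $[n',n'']$, the rounded pair at time $n''$ is a symbol and the next $m$ pairs are blank. Then $\hat z_{n''+1}=0$. By Lemma~\ref{le:clock}(b), $\hat z$ lies in $\mathcal R$ and the symbol at time $n''$ is $L$. Apply this to the first plateau. Since $\omega_L=0$ and $1+\gamma K_L=0$,
\[
cP^{-1}z_{n_1+1}=y_{n_1}+\gamma k(y_{n_1})+O(\bar w)=O(\bar w).
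\]
The coded trajectory of the second plateau also lies in $\mathcal R$. By~\eqref{eq:round}, its initial state satisfies $cP^{-1}\hat z_{n_1+1}=O(\delta)$. But $cP^{-1}r_i=\omega_{i-1}\ne0$ for $1\le i\le L$, so this state is $0$ when $\delta$ is small. A coded trajectory that starts at $0$ and reaches the symbol $L$ contains a complete word. This is the final contradiction.
\end{proof}

\section{From Local to Global Stability of the 1-cycle}\label{sec:global}
Return to plant~\eqref{eq:plant}. Feedback~\eqref{eq:k} is unbounded, and the plant is nonlinear in $T_n$, so this feedback can serve only near $x_*$. A memoryless controller cannot tell when to switch it on, because $y_n\approx y_*$ does not imply $x_n\approx x_*$. Positivity of the plant resolves this difficulty.

Call a pair $(F_0,\Phi_0)$ satisfying~\eqref{eq:sector} \textbf{locally stabilizing} if there are $r,\nu>0$, $\Lambda\ge1$ and $q\in(0,1)$ with the following property. Every finite sequence~\eqref{eq:rec} with $|e_0|\le r$ and
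\begin{equation}\label{eq:nu}
|\lambda_n-F_0(y_n)|+|T_n-\Phi_0(y_n)|\le\nu|y_n-y_*|
\end{equation}
satisfies $|e_n|\le\Lambda q^n|e_0|$. Every admissible pair that is differentiable at $y_*$ and has a Schur stable Jacobian $Q'(x_*)$ is locally stabilizing. Indeed, in that case $e_{n+1}=Q'(x_*)e_n+O(\nu|e_n|)+o(|e_n|)$.

\begin{theorem}\label{th:global}
Let~\eqref{eq:int} hold and let $(F_0,\Phi_0)$ be locally stabilizing. There is an admissible pair $(F,\Phi)$ that equals $(F_0,\Phi_0)$ on a neighborhood of $y_*$, takes finitely many values outside it, and makes the 1-cycle globally attractive. More precisely, for every $r'>0$ there is $M$ such that
\[
|e_n|\le r'\quad\text{for all }x_0\in\mathbb R^m,\ n\ge M\mathcal L(x_0).
\]
If $(F_0,\Phi_0)$ is piecewise affine, so is $(F,\Phi)$. If $\Phi_0\equiv T$, then $\Phi\equiv T$.
\end{theorem}

The controller first loads the plant with a slightly increased dose. An output near the highest sustainable level certifies the whole state. From there, the state descends to $x_*$ through narrow output windows, placed so that no other motion can keep visiting them.

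\begin{proof}
Fix $0<h\le F_2-\lambda$. Put $d=PB$, $g_k=g(kT)$ and
\[
\textstyle\bar e=h\sum_{k\ge1}P^kB,\qquad \bar y=C\bar e .
\]
For $\tau\in(0,1/2)$ and $i\ge1$, let
\[
\textstyle p_i=h\big(\tau P^iB+\sum_{k>i}P^kB\big),\qquad\vartheta_i=Cp_i .
\]
Then $p_1=P\bar e+\tau hd$, $p_{i+1}=Pp_i$ and $\bar y>\vartheta_1>\vartheta_2>\dots>0$. The coefficient of $\tau$ in $\vartheta_i$ is $hg_i$.

Write $\tilde y=y-y_*$. For $2^{-j-1}<|\tilde y|\le2^{-j}$, define the \emph{rounded pair} by rounding $F_0(y)-\lambda$ and $\Phi_0(y)-T$ toward zero to integer multiples of $\nu2^{-j-2}$. It satisfies~\eqref{eq:sector} and~\eqref{eq:nu}.

The value of $(F,\Phi)$ is given by the first applicable rule:
\begin{enumerate}
\item \emph{launch:} $(\lambda+\tau h,T)$ if $\tilde y\ge\bar y-\eta$;
\item \emph{descent:} $(\lambda,T)$ if $|\tilde y-\vartheta_i|\le\delta$ for some $1\le i<\ell$;
\item \emph{local:} $(F_0,\Phi_0)$ if $|\tilde y|\le\delta$, and the rounded pair if $\delta<|\tilde y|\le\varepsilon$;
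\item \emph{loading:} $(\lambda+h,T)$ otherwise.
\end{enumerate}
The parameters are chosen in the order $\varepsilon,\ell,\tau,\delta,\eta$.

\emph{Step 1: choice of $\varepsilon$.} For small $\varepsilon$, the limits~\eqref{eq:bounds} hold. As $A$ is Hurwitz, there is then an $R$, independent of the five parameters, with $|e_n|\le R$ for $n\ge M\mathcal L(x_0)$. At these times,
\[
e_{n+1}=Pe_n+\chi_nhd+O(\varepsilon),
\]
where $\chi_n=\tau,0,0,1$ under the four rules, respectively. After a further number of steps depending only on $\varepsilon$, we call the time \emph{late}. At late times,
\[
\textstyle e_{n+1}=h\sum_{k\ge1}\chi_{n+1-k}P^kB+O(\varepsilon),
\]
with $\chi_n=0$ for $n<0$ and a constant independent of the parameters. All $P^kB$, including $d$, have positive entries. So, for small $\varepsilon$,
\begin{equation}\label{eq:sand}
(\chi_n-\tfrac14)hd\le e_{n+1}\le\bar e-(\tfrac34-\chi_n)hd .
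\end{equation}
We also take $\varepsilon<hg_1/2$, and so small that, for some $W_0$, any $W_0$ consecutive late local steps end with $|e|\le r$.

Two facts follow at late times.

(A) A loading step is never followed by a local step, because~\eqref{eq:sand} gives $\tilde y_{n+1}\ge\frac34hg_1>\varepsilon$.

(B) A non-loading step followed by $j\ge0$ loading steps ends with $\tilde y\le\bar y-hg_{j+1}/4$. Indeed, the first step gives $e-\bar e\le-hd/4$, and each loading step multiplies $e-\bar e$ by $P\ge0$.

\emph{Step 2: choice of $\ell$ and $\tau$.} By Proposition~\ref{pr:g}, a large $\ell\ge2$ ensures, for all $\tau$,
\begin{gather}
2|p_\ell|\le r,\qquad 2\Lambda|C||p_\ell|\le\varepsilon,\label{eq:ell1}\\
g(t)<g_i\quad\text{for } t\ge\ell T,\ 1\le i<\ell.\label{eq:ell2}
\end{gather}
Let $V$ consist of $(\lambda,T)$, $(\lambda+h,T)$ and the rounded pairs for $0<|\tilde y|\le\varepsilon$. This set is countable and compact, and it does not depend on $\tau,\delta,\eta$. A \emph{$V$-sequence} is a sequence~\eqref{eq:rec} with arbitrary $(\lambda_n,T_n)\in V$. Let $\Theta=\{\vartheta_1,\dots,\vartheta_{\ell-1}\}$. We claim that, for all but countably many $\tau$:

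(C) no $V$-sequence has $\tilde y_n\in\Theta$ infinitely often;

(D) no $V$-sequence with $e_0=p_\ell$ ever has $\tilde y_n\in\Theta$.

Fix a finite word in $V$, and let $t_n=T_0+\dots+T_{n-1}$. Then $\tilde y_n$ equals $C\e^{At_n}e_0$ plus a term that depends only on the word. If $e_0=p_\ell$, the coefficient of $\tau$ in $\tilde y_n$ is $hg(\ell T+t_n)$. By~\eqref{eq:ell2}, each equation $\tilde y_n=\vartheta_i$ holds for at most one $\tau$. There are countably many words, which proves (D).

For (C), consider a finite word together with finitely many equations $\tilde y_{n_j}=\vartheta_{i_j}$. They form a linear system in $(e_0,\tau)$. The set of real $\tau$ for which it is solvable is empty, a point, or all of $\mathbb R$. Exclude the countably many points that arise in this way. Suppose that, for a remaining $\tau$, some $V$-sequence satisfies infinitely many such equations. Each finite subsystem is then solvable for every $\tau$. Subtracting solutions for two values of $\tau$ shows that each finite subsystem of
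\[
C\e^{At_{n_j}}z=g_{i_j},\qquad j=1,2,\dots,
\]
has a solution $z$. A decreasing chain of non-empty affine subspaces of $\mathbb R^m$ stabilizes, so one $z$ solves the whole system. But the left sides tend to zero, while $g_{i_j}\ge\min_{1\le i<\ell}g_i>0$. This proves (C). Fix $\tau$ satisfying (C) and (D).

\emph{Step 3: choice of $\delta$.} Take $r_c\in(0,r]$ with $\Lambda|C|r_c<\min(\varepsilon,\vartheta_{\ell-1}/2)$. Choose $W_1$ with $\Lambda q^{W_1}r\le r_c$, and $W_2\ge1$ with
\begin{equation}\label{eq:W2}
|CP^j(e-\bar e)|<\tfrac12(\bar y-\vartheta_1)\quad\text{for } j\ge W_2,\ |e|\le R .
\end{equation}
Put $W=W_0+W_1+W_2$, and require
\[
\delta<\min\{\varepsilon,\ |p_\ell|,\ \vartheta_{\ell-1}/2,\ (\bar y-\vartheta_1)/2\}.
\]
A \emph{$\delta$-sequence} is a sequence~\eqref{eq:rec} whose pairs lie within $K\delta$ of $V$. A \emph{hit} is a time at which $\tilde y_n$ is within $\delta$ of $\Theta$. Every segment of a closed-loop solution without launches is a $\delta$-sequence. For some $W'$ and all small $\delta$:

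(C$'$) every $\delta$-sequence of $W'$ steps in the ball $|e|\le R$ contains $W$ consecutive steps without a hit;

(D$'$) a $\delta$-sequence with $|e_0-p_\ell|\le\delta$ has no hit at times $0,\dots,W_1$.

Indeed, if (C$'$) failed, take counterexamples with $W'\to\infty$ and $\delta\to0$. By compactness, a diagonal subsequence converges to a $V$-sequence that visits $\Theta$ in every $W$ consecutive steps. This contradicts (C). In the same way, (D$'$) follows from (D).

\emph{Step 4: choice of $\eta$.} Take $W_3\ge1$ such that
\begin{equation}\label{eq:W3}
(1+|C|)\,|P^j(e-\bar e)|\le\delta\quad\text{for } j\ge W_3,\ |e|\le R .
\end{equation}
Choose $\eta>0$ with $\eta<\frac h4\min_{1\le k\le W_3}g_k$ and $\bar y-\eta>\max(\varepsilon,\vartheta_1+\delta)$.

\emph{Step 5: capture.} Say that a solution is \emph{captured} when $|e_n|\le r_c$. By induction and the choice of $r_c$, all later steps are local, and $|e_{n+j}|\le\Lambda q^jr_c$.

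Suppose that a launch occurs at a time $n$ such that $n-W_3$ is late. By (B), the preceding $W_3$ steps were loading steps. By induction on $i$ and~\eqref{eq:W3},
\[
e_{n+i}-p_i=P^{W_3+i}(e_{n-W_3}-\bar e),\qquad 1\le i\le\ell,
\]
and the steps at times $n+1,\dots,n+\ell-1$ are descent steps. Hence $|e_{n+\ell}-p_\ell|\le\delta$. By~\eqref{eq:ell1} and (D$'$), the next $W_1$ steps are local, and the solution is captured.

Now take any solution, and consider the $W'$ steps that begin $W_3$ steps after the first late time. If they contain a launch, the solution is captured. Otherwise, by (C$'$), they contain $W$ consecutive steps that are local or loading. By (A), the local ones come first. If there are at least $W_0+W_1$ of them, the solution is captured. If not, the last $W_2$ steps are loading steps. By (A) and~\eqref{eq:W2}, loading then continues until a launch. Since $e\to\bar e$ under loading, the launch occurs after a bounded number of steps.

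In all cases, capture occurs within $M\mathcal L(x_0)$ steps. The remaining statements follow from the four rules.
\end{proof}

\section{Finite-time and Super-exponential Convergence}
\subsection*{The main result}
\begin{theorem}\label{th:main}
Consider a 1-cycle with a regular period, satisfying~\eqref{eq:int}.
\begin{enumerate}[(a)]
\item If $CB\ne0$ or $\sigma\ne0$, an admissible piecewise affine pair makes the 1-cycle superstable and globally attractive. There are $M,N$ such that, for every $x_0$ and some $n_0\le M\mathcal L(x_0)$,
\begin{equation}\label{eq:rate}
|x_n-x_*|\le M\,2^{-2^{\lfloor(n-n_0)/N\rfloor}},\qquad n\ge n_0 .
\end{equation}
\item If $CB\ne0$, this pair can be chosen with $\Phi\equiv T$ and
\[
x_n=x_*\quad\text{for all } x_0 \text{ and all } n\ge M\mathcal L(x_0).
\]
\item If $CB=\sigma=0$, then for every admissible pair there is $q_0>0$ with $|Q(x)-x_*|\ge q_0|x-x_*|$ near $x_*$. In particular, the 1-cycle is not superstable.
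\item Let $CB=0$, and let $F,\Phi$ be locally Lipschitz outside a closed countable set. Then the initial states that reach $x_*$ in finitely many steps form a Lebesgue null set.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) and (b), apply Theorem~\ref{th:deadbeat} with $P=\e^{AT}$, $c=C$ and $b=PB+fAx_*$, where $f$ is a constant. At $f=0$ the triple is minimal, and
\begin{gather*}
cb=g(T)>0,\qquad G'(0)=-g(-T)\ne0,\\
\textstyle G(1)=\sum_{k\ge1}g(kT)>0\ge -CB=G(0).
\end{gather*}
So minimality and the conditions $cb\ne0$, $G'(0)\ne0$, $G(1)\notin\{0,G(0)\}$ hold for all small $f$. In general, $G(0)=-CB-f\sigma$. Take $f=0$ if $CB\ne0$, and a small $f\ne0$ otherwise. Then $G(0)\ne0$, and Theorem~\ref{th:deadbeat} supplies $k$ and $N$. Put
\[
F_0(y)=\lambda+k(y-y_*),\qquad\Phi_0(y)=T+fk(y-y_*).
\]
Near $x_*$, a sequence satisfying~\eqref{eq:nu} with $\nu\le1$ obeys, by~\eqref{eq:taylor},
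\[
e_{n+1}=Pe_n+bk(Ce_n)+w_n,\quad |w_n|\le M(\nu+|e_n|)|e_n| .
\]
In particular, $|e_{n+1}|\le M|e_n|$. For small $e_0$, estimate~\eqref{eq:db} now gives
\[
|e_N|\le M(\nu+|e_0|)|e_0| .
\]
For small $\nu$ and $e_0$, the right side is at most $|e_0|/2$, so the pair is locally stabilizing. For $\nu=0$, we obtain~\eqref{eq:super}. If $f=\nu=0$, then $w_n=0$ and $e_N=0$.

Extend the pair by Theorem~\ref{th:global}. From some $n_0\le M\mathcal L(x_0)$ on, the solution stays in a ball where the pair is unchanged, \eqref{eq:super} holds with a constant $M_1$, and $M_1|e_n|\le1/2$. Then $M_1|e_{n_0+jN}|\le2^{-2^j}$, which gives~\eqref{eq:rate}. If $f=0$, then $e_{n_0+N}=0$.

For (c), multiply~\eqref{eq:taylor} by $CP^{-1}$. The two control terms acquire the factors $CB$ and $\sigma$ and disappear. Hence $|Ce_n|\le M(|e_{n+1}|+|e_n|^2)$. Solving~\eqref{eq:taylor} for $e_n$ and using~\eqref{eq:sector}, we get $|e_n|\le M(|e_{n+1}|+|e_n|^2)$. This proves the claim for small $e_n$.

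For (d), note that $CB=0$ implies $m\ge2$, so $C$ and $CA$ are linearly independent. The map $Q$ is locally Lipschitz on an open set of full measure. For almost every $y$ and all $x$ with $Cx=y$,
\[
\det Q'(x)=\det\e^{A\Phi(y)}\big[1+\Phi'(y)CA(x+F(y)B)\big].
\]
On this hyperplane, the bracket is either identically $1$ or a non-constant affine function. By Fubini's theorem, $\det Q'\ne0$ almost everywhere. By the area formula, the preimage under $Q$ of a null set is null. Hence $\bigcup_nQ^{-n}(\{x_*\})$ is null.
\end{proof}

For a corridor-spanning 1-cycle, the distance from $y(t)$ to the corridor on $(t_n,t_{n+1})$ is $O(|e_n|)$. It therefore decays as in~\eqref{eq:rate}, and in case (b) it vanishes after a finite time. By Proposition~\ref{pr:span}, part (a) applies to all but countably many corridor ratios whenever~\eqref{eq:int} holds. The limits in~\eqref{eq:int} may be arbitrarily close to $\lambda$ and $T$.

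\subsection*{Continuous modulation functions}
Continuity can be restored by giving up a small set of initial states.
\begin{corollary}
In case (a) of Theorem~\ref{th:main}, fix a probability distribution of $x_0$ and $\epsilon>0$. Some continuous admissible pair generates the same solution as the pair of that theorem with probability at least $1-\epsilon$. In case (b), it can be taken locally Lipschitz and constant near $y_*$.
\end{corollary}
\begin{proof}
Enumerate the breakpoints $y^1,y^2,\ldots\ne y_*$. Since $y_n\to y_*$, each solution avoids some punctured neighborhood of $y^j$. We can thus choose disjoint punctured neighborhoods, of radii below $|y^j-y_*|/2$, that are visited with probabilities below $\epsilon2^{-j-1}$. Interpolate linearly on both halves of each, keeping the value at $y^j$. This preserves~\eqref{eq:bounds}, and~\eqref{eq:sector} with a larger $K$.

In case (b), each solution also avoids a punctured neighborhood of $y_*$. Choose one that is visited with probability below $\epsilon/2$. First redefine the pair there to be Lipschitz and equal to $(\lambda,T)$ near $y_*$, and then treat the remaining breakpoints as above.
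\end{proof}

\section{Dosing examples}
\subsection{Cascades and the third-order IGO}
Let the transfer function of the plant be $\kappa/\prod_{i=1}^m(s+a_i)$, with $\kappa>0$ and distinct $a_i>0$. For $m=3$, this is the structure of the neuromuscular blockade model in~\cite{MPZ24,MPZ25}.
\begin{proposition}\label{pr:cascade}
For a cascade, every period is regular, and $\sigma\ne0$ if $m\in\{2,3\}$. If $m\ge3$ and $F,\Phi$ are differentiable at $y_*$, then $Q'(x_*)$ is not nilpotent, so the 1-cycle is not superstable.
\end{proposition}
\begin{proof}
In modal coordinates, $A=-\operatorname{diag}(a_i)$, $B_i=1$ and $C_i=\kappa/\prod_{j\ne i}(a_j-a_i)$. Up to a non-zero factor, $g(-T)$ is the divided difference of $a\mapsto\e^{aT}$ at $a_1,\dots,a_m$, so it is non-zero. Let
\[
\psi(a)=\frac a{1-\e^{-aT}}=\frac a2+\frac a2\coth\frac{aT}2,\qquad\psi(0)=\frac1T .
\]
This function is positive, strictly increasing and strictly convex on $\mathbb R$. The vector $A(x_*+\lambda B)$ has the entries $-\lambda\psi(a_i)$. Hence $\sigma=(-1)^m\lambda\kappa\,\psi[a_1,\dots,a_m]$, and this divided difference is positive for $m=2,3$. For $m=3$, the sign of $\sigma$ is also given in~\cite{MPZ25}.

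We have $Q'(x_*)=P(I+vC)$, where $v_i=F'-\lambda\Phi'\psi(a_i)$ and the slopes are taken at $y_*$. Suppose that the characteristic polynomial is $\zeta^m$. Evaluating it at $\mu_i=\e^{-a_iT}$ gives
\[
\textstyle\mu_i^m=-C_i\mu_iv_i\prod_{j\ne i}(\mu_i-\mu_j).
\]
Equivalently, $-\kappa v_i=H(a_i)$, where $H(a)=T\prod_{j=1}^m\psi(a_j-a)$. So the function $H(a)+\kappa F'-\kappa\lambda\Phi'\psi(a)$ has $m$ zeros. As a product of positive, strictly decreasing, convex functions, $H$ is strictly decreasing and convex. The function above is therefore strictly decreasing if $\Phi'\ge0$ and strictly convex if $\Phi'<0$. Thus $m\le2$. Finally, \eqref{eq:super} would imply $Q'(x_*)^N=0$.
\end{proof}

For the third-order cascade, Theorem~\ref{th:main} thus gives global super-exponential convergence to every corridor-spanning 1-cycle satisfying~\eqref{eq:int}. Tuning the slopes never gives superstability, and part (d) rules out global finite-time convergence.

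\subsection{Intravenous boluses with plasma measurement}
Let $g(t)=\sum_{i=1}^mc_i\e^{-a_it}$, with $c_i>0$ and distinct $a_i>0$. This is the usual multi-exponential model of plasma concentration after an intravenous bolus. For $m=1$, it is the kinetic model of paracetamol in~\cite{MP26b}. Here $CB>0$ and every period is regular. So amplitude modulation alone reaches any corridor-spanning 1-cycle satisfying~\eqref{eq:int} in finite time from every initial state. Near $x_*$, the settling time is at most $N$ steps. With a constant period, this last property requires jumps.

\begin{proposition}
For such a plant with $m\ge2$, let $\Phi\equiv T$ and let $F$ be continuous with $F(y_*)=\lambda$. Then no iterate of $Q$ maps a neighborhood of $x_*$ to $\{x_*\}$.
\end{proposition}
\begin{proof}
Put $b=PB$ and $k(\tilde y)=F(y_*+\tilde y)-\lambda$, so that $e_{n+1}=Pe_n+bk(Ce_n)$. Suppose that $N\ge1$ is the least number of steps in which some ball about $e=0$ is mapped to zero. The image of that ball after $N-1$ steps is connected, contains $0$, and is not $\{0\}$. Its points have the form $-P^{-1}bu$ with $k(G(0)u)=u$. So this equality holds for all small $u$ of at least one sign.

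The function $G(\zeta)=\sum_ic_i\mu_i/(\zeta-\mu_i)$, with $\mu_i=\e^{-a_iT}$, takes every real value between two adjacent poles. Choose $\zeta\in(0,1)$ with $G(\zeta)=G(0)$. For small $u$ of the above sign, $e_n=\zeta^n(\zeta I-P)^{-1}bu$ is a closed-loop trajectory. It never vanishes, a contradiction.
\end{proof}

\section*{Conclusions}
For a stable, positive, minimal plant of any order and a regular period, two numbers decide what a memoryless, piecewise affine, sector-bounded pulse modulator can achieve. Global finite-time convergence to a 1-cycle strictly within the actuation limits is possible exactly when $CB\ne0$. Global attractivity with superstability is possible exactly when $CB\ne0$ or $\sigma\ne0$.

These are existence results. The construction uses an exact model, its windows can be very narrow and its constants very large, and the corridor is not enforced during the transient. We do not know whether continuous, non-differentiable modulation of both amplitude and frequency can achieve the same convergence from all initial states.

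\end{document}
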